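\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}

\begin{document}
\title{Discrete Dubins Reachability Is Undecidable in a Simple Polygon\\ for Turn Bounds Just Above $\pi/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{discrete Dubins path} is a shortest polygonal path whose turns are at most $\theta$ and are not crowded together [Eriksson-Bique, Kirkpatrick and Polishchuk, 2012]. In the empty plane such paths mimic smooth paths of bounded curvature. For smooth paths, reachability among polygonal obstacles is decidable [Fortune and Wilfong, 1991].

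We show that discrete reachability can be undecidable even in a polygon without holes. For every $\theta$ with algebraic cosine in an interval just above $\pi/3$, there are one simple polygon with algebraic vertices and one start configuration for which no algorithm decides which targets can be reached. This remains true if each target is promised to be either unreachable or reachable with positive clearance, and the volume of the reachable set is an uncomputable number. If holes are allowed, the same holds for every acute $\theta$ with algebraic cosine, in particular for $\theta=2\pi/n$ with any $n\ge5$.
\end{abstract}

\section{Introduction}
Flight plans and many other routes are polygonal, although the vehicles that follow them turn smoothly. Eriksson-Bique, Kirkpatrick and Polishchuk~\cite{ekp} proposed a polygonal model of bounded curvature, and showed that in the empty plane its shortest paths resemble those of Dubins~\cite{dubins}. The natural use of such a model is to plan routes in a restricted region. We show that this task can be algorithmically impossible, even when the region is a fixed simple polygon.

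\paragraph{Feasible paths}
Scale the length parameter of~\cite{ekp} to $1$, and call an edge \emph{short} if its length is less than $1$. Throughout, $0<\theta<\pi/2$ and $\cos\theta$ is algebraic.

\begin{definition}[\cite{ekp}]\label{def:feasible}
A polygonal path is \emph{feasible} if it turns by at most $\theta$ at each vertex, no two short edges are adjacent, and the directions of the two neighbors of a short edge differ by at most $\theta$.
\end{definition}

In~\cite{ekp} the last condition is imposed only at non-inflection edges. At an \emph{inflection} edge, whose two turns are opposite, it holds automatically. That paper also takes $\theta$ to divide $2\pi$; the definition does not need this, and we do not assume it.

\paragraph{Domains and configurations}
A \emph{domain} is a closed bounded polygonal region whose vertices have algebraic coordinates. A \emph{configuration} is a point with a direction. A path in a domain \emph{leads} from $(u,U)$ to $(v,V)$ if it goes from $u$ to $v$ and stays feasible when a unit pre-edge of direction $U$ and a unit post-edge of direction $V$ are attached. It is \emph{robust} if it avoids the boundary of the domain, has no edge of length exactly $1$, and satisfies all angle constraints strictly.

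Fix a two-counter machine for which the set $\mathcal H$ of integers $i$ such that it halts from counter values $(i,0)$ is undecidable~\cite{minsky}.

\begin{definition}
A domain with an algebraic start configuration is \emph{universal} if there is a computable sequence of non-empty open rational boxes $\mathcal V_i$ of configurations (position and slope) with the following properties. If $i\in\mathcal H$, robust paths lead to all configurations in $\mathcal V_i$. If $i\notin\mathcal H$, no path leads to any of them.
\end{definition}

Our main result (Theorem~\ref{thm:main}) is that a universal \emph{simple polygon} exists for each $\theta$ in some interval $(\pi/3,\theta_0)$. Along the way we obtain a universal domain with holes for each acute $\theta$. The second statement covers every positive turn bound of~\cite{ekp} except $\pi/2$. The first relies on discrete circles failing to close up, and covers no divisor of $2\pi$.

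\subsection{Related work}
For smooth paths, Fortune and Wilfong~\cite{fw} proved that reachability among polygonal obstacles with rational vertices is decidable, and Backer and Kirkpatrick~\cite{bk} gave an output-sensitive algorithm. Finding a shortest path~\cite{rw} and deciding whether a path exists~\cite{kkp} are NP-hard. In convex polygons there are polynomial algorithms~\cite{agarwal,ahn}.

Polygonal routes with length and turn constraints are used in practice~\cite{szczerba}. The closest hardness result we know is that of Depian et al.~\cite{depian}: placing a chain of unit edges with given endpoints in a polygonal domain is NP-hard. They too use thin corridors to locate the vertices of a path, as we do in Lemma~\ref{lem:tube}. Their number of edges is given, so their problem is decidable.

Undecidable motion of a single particle goes back to Moore~\cite{moore} and to Reif, Tygar and Yoshida~\cite{rty}. Recent planar examples use billiard tables with curved walls and holes~\cite{mr}, or lenses and mirrors~\cite{lenses}. In those systems a deterministic law transports the data exactly. Our paths obey only inequalities, and can always lengthen an edge.

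Several of our tools are borrowed. Thrust lines come from the statics of arches~\cite{heyman}. Appendix~\ref{app:identity} adapts the rank argument of control theory~\cite{krener} and standard arguments about open subsemigroups of Lie groups~\cite{hhl}. Computing with one-sided errors, and checking at the end that none occurred, is familiar from lossy counter systems; see, e.g.,~\cite{sz}.

\subsection{Our approach}
In Section~\ref{sec:tracks} we brace a path against obstacles in a thin tube. The position where it leaves the tube is then an analytic function of the position where it entered, plus a \emph{loss} confined to a cone. In Section~\ref{sec:jets} we show that the Taylor polynomial of this function can be prescribed.

In Section~\ref{sec:hub} we attach many tubes to one hub. With holes, each tube can be led back to the hub. Without holes, the path has to turn around in a room and return through the same tube, and a room with space to maneuver would let it forge its position. We find a room that can be toured in only two ways, and block one of them.

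In Section~\ref{sec:machine} we program the hub. One coordinate stores a number and the other records the losses. A path can falsify the number, but then it cannot reach the target.

\section{Tracks}\label{sec:tracks}
\subsection{Links and their thrust}
A \emph{link} is a polygonal path from $p$ to $p'$ that turns by exactly $\theta$ at every internal vertex. Its inflection edges, called \emph{jogs}, are short and pairwise non-adjacent, and all other edges have unit length. Its second and second-to-last edges are jogs (possibly the same one).

The jogs separate the link into discrete arcs, say $m$ of them. On the $i$th arc we choose a \emph{contact} $c_i$ with an obstacle. Usually $c_i$ is interior to an edge, the obstacle is a thin \emph{spike} with tip $c_i$, and $\nu_i$ denotes the unit normal of the edge pointing away from the spike. In one place $c_i$ will be an internal vertex of the arc touching a straight \emph{wall}; then $\nu_i$ is the normal pointing away from the wall. Put $c_0=p$ and $c_{m+1}=p'$.

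\begin{definition}\label{def:thrust}
A \emph{thrust} consists of lines $L_0,\dots,L_m$ and non-zero vectors $f_i$ along $L_i$, called \emph{forces}. We say that $f_i$ acts between $c_i$ and $c_{i+1}$, and require:
\begin{enumerate}
\item $p\in L_0$, $p'\in L_m$, and $L_i$ is perpendicular to the $i$th jog for $0<i<m$;
\item $L_{i-1}$ and $L_i$ cross at a point of $c_i+\R\nu_i$, and $f_i-f_{i-1}$ is a positive multiple of $\nu_i$;
\item where $f_i$ acts, it has a positive component along each unit edge and along the forward direction of a wall;
\item where $f_i$ acts, left-turn vertices lie strictly to the right of $L_i$ (directed by $f_i$), and right-turn vertices strictly to the left.
\end{enumerate}
The link then \emph{carries} the entry force $f_0$ to the exit force $f_m$.
\end{definition}

The first two conditions determine the thrust from $f_0$, and all inequalities are strict. So a link also carries all nearby forces, and so does any nearby link. The reversed link carries $-f_m$ to $-f_0$, with the same obstacles.

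A \emph{track} is a sequence of links joined at \emph{hinges}, where the exit force of each link is the entry force of the next. At a hinge the turn must lie strictly between $0$ and $\theta$ in absolute value, and the force must be positive on every direction within $\theta$ of both edges. The latter holds if the force is less than $\pi/2-\theta$ away from the angle spanned by the two edge directions.

\subsection{Thin tubes leave little freedom}
Our domains are thin polygonal neighborhoods of tracks, from which the obstacles are cut out. Every spike is attached to the boundary.

\begin{lemma}\label{lem:tube}
Suppose that some links, sharing only endpoints, form a plane graph in which no two edges at a vertex are collinear. Let $r$ be small. A feasible path in the $r$-neighborhood of the graph, with non-short first and last edges, follows a walk in the graph to within $O(r)$. It uses one non-short edge for each unit edge and one short edge for each jog. Its other edges are \emph{tiny}, of length $O(r)$, and each lies between two non-short edges.
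\end{lemma}
\begin{proof}
A segment in the neighborhood lies within $O(r)$ of a single edge of the graph. So a non-short edge runs along a whole unit edge. A short edge lies between two non-short ones, so it is tiny or runs along a whole edge. If this were a unit edge, it would have unit edges on both sides, and so would be internal to an arc. The neighbors of the short edge would then differ in direction by $2\theta-O(r)$.
\end{proof}

The \emph{offset} of a path at a hinge or endpoint $p$ is the vector from $p$ to the start of the next non-short edge. A \emph{taut} path has the same turns and unit edges as the links, has no tiny edges, and touches all the obstacles at the contacts.

\begin{lemma}\label{lem:loss}
Let a track carry $f$ to $f'$. For each small entry offset $w$ there is a unique nearby taut path, and it is a limit of robust paths. Its exit offset $\Phi(w)$ defines an analytic local diffeomorphism with $f'\cdot D\Phi(0)w=f\cdot w$. There is $\kappa>0$ such that every feasible path that follows the track closely and avoids the obstacles has exit offset
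\[
\Phi(w)+d,\qquad\text{where}\quad f'\cdot d\ge\kappa|d|.
\]
The map $\Phi$ depends analytically on the tips of the spikes, and the estimate holds uniformly when the tips move slightly.
\end{lemma}
We call $d$ the \emph{loss}.
\begin{proof}
Consider one link. The path is described by $w$, by $m$ free parameters (the initial direction and the jog lengths), and by \emph{slack}: the excess length of each unit edge, the amount by which each turn falls short of $\theta$, and the tiny edges. The $i$th free parameter does not affect the clearances at earlier contacts. It changes the clearance at $c_i$ at a non-zero rate, because $c_1\ne p$ and $f_{i-1}$ is not parallel to $\nu_i$. So we may replace the free parameters by the $m$ clearances, and count these as slack too. Zero slack gives the taut path, and the reversed link gives $\Phi^{-1}$. Small positive slack, without tiny edges, gives robust paths.

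In an infinitesimal motion, define the \emph{work} at a point of the link where $f_i$ acts as $f_i\cdot\dot q$. Here $q$ is any point of $L_i$, moving rigidly with that part of the link. The work starts at $f_0\cdot\dot w$ and ends at $f_m\cdot\dot w'$, where $w'$ is the exit offset. In between it changes as follows.
\begin{itemize}
\item Lengthening a jog does not change it, by condition 1.
\item Opening the clearance at $c_i$ increases it at the rate $|f_i-f_{i-1}|$, by condition 2.
\item Lengthening a unit edge increases it, by condition 3.
\item A tiny edge increases it, by condition 3, since up to $O(r)$ its direction lies between those of its neighbors. (At a wall, measure the clearance at the nearer end of the tiny edge. Its direction then lies between those of the wall and of a unit edge on which the same force acts.)
\item Reducing a turn increases it, by condition 4.
\end{itemize}
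These strict inequalities between derivatives persist nearby. Integrating from zero slack shows that $f_m\cdot d$ is at least a constant times the total slack, while $|d|$ is at most a constant times it.

A tiny edge at a hinge adds a loss of the same kind, by the definition of a track. The derivative of each later link preserves the work, so the estimates compose.
\end{proof}

A \emph{guard} is an extra spike whose tip is the point where $L_i$ crosses the $i$th jog, placed on the side to which $f_i$ points.

\begin{lemma}\label{lem:guard}
For a guard there is an analytic function $G$ of the entry offset, with $G(0)=0$ and $\nabla G(0)=f$, such that every path as in Lemma~\ref{lem:loss} that avoids the guard has $G(w)\le0$. If $G(w)<0$, the taut path misses the guard.
\end{lemma}
\begin{proof}
Let $G$ be $|f_i|$ times the signed depth to which the taut jog cuts into the guard. The rate of change of this quantity is the work at the jog. Hence earlier slack increases it. Later slack does not move the line of the jog.
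\end{proof}

\section{Tracks realize arbitrary jets}\label{sec:jets}
The \emph{$k$-jet} of a map at a point is its Taylor polynomial of degree $k$, including the constant term. A track is \emph{regular} if the $k$-jet of $\Phi$ at $0$, as a function of the tips, is a submersion. A track that contains a regular track is regular.

\subsection{Straight links}
A \emph{Z-link} consists of a unit edge, a left turn, a jog, a right turn and a unit edge. An \emph{S-link} is its mirror image. Suppose that the entry force of a Z-link points an angle $\alpha\in(0,\pi/2)$ to the left of the first edge, and that $c_1$ is at distance $t$ from $p$. Then $L_1$ meets the line of the jog at distance
\[
h=t\sin\theta\tan\alpha-(1-t)\cos\theta
\]
from its start. The other end gives $h'$ in the same way from $\alpha'$ and $t'$. Definition~\ref{def:thrust} holds if $h,h'>0$ and the jog has length $h+h'$; the first spike is on the left and the second on the right. Thus $\alpha$ and $\alpha'$ are arbitrary, and the jog is as short as we like when $t$ is slightly above $\cot\theta/(\cot\theta+\tan\alpha)$, and likewise for $t'$.

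We also use a longer version, with an even number $m$ of parallel unit edges. Its jogs have length $2h=2h'$ and go alternately left and right. The lines $L_i$ bisect the jogs, and the middle contacts bisect their edges.

The maps of these links are explicit. Let $e$ be the direction of the unit edges of a taut path, and let $c,c'$ be the first and last tips. Each unit edge lies on the line through its tip, so the advance of each jog along $e$ is a linear function of $e$. The map is therefore
\begin{equation}\label{eq:straight}
c-\varrho e\ \longmapsto\ c'+(m-\varrho-g\cdot e)\,e,
\end{equation}
where the vector $g$ is linear in the tips and vanishes when they coincide. This map reverses orientation.

\subsection{Blocks and correctors}
A \emph{block} is a track that carries $(1,0)$ to a positive multiple of itself and whose edges all point into the right half-plane. Its first edge must descend and its last edge ascend, at angles less than $\theta/2$. A concatenation of blocks is a block. The proof of the next lemma is in Appendix~\ref{app:identity}.

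\begin{lemma}\label{lem:identity}
For every $k\ge2$ there is a regular block $W$ whose $k$-jet is the identity.
\end{lemma}

Call a force \emph{flat} if it is within $\gamma_0$ of the direction $(1,0)$. Here $\gamma_0>0$ is so small that any concatenation of small perturbations of $W$ carries a force that is flat at each joint. A jet with linear part $\Lambda$ \emph{takes} a force $f$ to $\Lambda^{-\top}f$.

\begin{lemma}\label{lem:corrector}
Suppose that an orientation-preserving $k$-jet fixes $0$ and takes two independent flat forces to flat forces. Then it is the jet of a regular track that carries both forces. The track consists of small perturbations of $W$, each with the same displacement as $W$.
\end{lemma}
\begin{proof}
For the given forces, the jets in question form a connected set containing the identity. Cut a path from the identity to the given jet into small steps. Since $W$ is regular, each step is realized by moving its tips.
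\end{proof}
We call these tracks \emph{correctors}. Whatever its jet, a corrector stays within a fixed distance of a ray parallel to the displacement of $W$.

\section{The hub}\label{sec:hub}
The following proposition contains all the geometry that Section~\ref{sec:machine} needs.

\begin{proposition}\label{prop:hub}
Fix $K$, $m$ and $\theta$. There are algebraic affine coordinates $(a,b)$, a neighborhood $\mathcal O$ of their origin, a direction $U$, an open interval $I$ of directions, an open cone $\mathcal C$ of vectors and $\kappa>0$ with the following property.

For $1\le j\le m$, prescribe an algebraic point sufficiently near the origin, and at that point algebraic $K$-jets of a map and of a function, sufficiently near those of the identity and of $a$. Then there are a domain $\Omega$, maps $\Psi_j$ and functions $G_j$ with these jets, whose derivatives up to order $K+1$ are bounded independently of the prescription, such that for $u,v\in\mathcal O$ and $V\in I$:
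\begin{enumerate}
\item[(i)] A path in $\Omega$ from $(u,U)$ to $(v,V)$ yields a \emph{run} $w_0=u,w_1,\dots$ with losses $d_i$ and indices $j_i$ such that
\[
a(d_i)\ge\kappa|d_i|,\qquad G_{j_i}(w_i)+\kappa|d_i|\le0,\qquad w_{i+1}=\Psi_{j_i}(w_i+d_i).
\]
The run either leaves $\mathcal O$, or ends with $w_n+d_n=v$ and $a(d_n)\ge\kappa|d_n|$.
\item[(ii)] A run in $\mathcal O$ with an even number $n$ of steps, no losses, all $G_{j_i}(w_i)<0$, and $v-w_n\in\mathcal C$, yields a robust path from $(u,U)$ to $(v,V)$.
\end{enumerate}
There is $\theta_0=\theta_0(K,m)>\pi/3$ such that $\Omega$ can be a simple polygon whenever $\pi/3<\theta<\theta_0$.
\end{proposition}

The proof occupies this section. Take $k=3K+1$. Each choice of tips below solves finitely many semialgebraic conditions with algebraic coefficients, so it can be made algebraic~\cite{bpr}.

\subsection{Branches}
Put the hub at $(0,0)$ and let $\sigma(x,y)=(-x,y)$. Let $F^\pm$ be the unit vectors at angles $\pm\gamma$, for a small $\gamma>0$. Set $a(w)=F^+\cdot w$ and $b(w)=F^-\cdot w$, so that $a(\sigma w)=-b(w)$.

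Draw from the hub a long zigzag with segments of length $2$ and directions $-\theta/4,\theta/4,\dots$. The distance from the hub increases along it, so $m$ copies rotated by small distinct angles meet only at the hub. Stop them, after an ascending segment, near a distant vertical line. Replace their segments by Z- and S-links with very short jogs. We obtain $m$ blocks, the \emph{stems}, whose ends are as far apart as we wish. For small $\gamma$ they carry $F^\pm$ to flat forces.

A \emph{branch} consists of a stem, a corrector, a fixed block ZS with a guard on the thrust of $F^+$, and a second corrector. Since the stems end far apart, the branches meet only at the hub. Choose the first corrector so that it restores the forces $F^\pm$, and so that the guard function $G$, in terms of the offset at the hub, has the $k$-jet of $a$. Choose the second so that the map $\Phi$ of the branch has the $k$-jet of the identity. Both correctors are regular, so the pair of $k$-jets of $(G,\Phi)$ is a submersive function of their tips.

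Paths will return to the hub along the mirror images of the stems under $\sigma$. Thus they arrive ascending and leave descending, and the hub is a hinge for every pair of stems. Let $U$ be an arriving direction, $I$ a small interval around a leaving direction, and $\mathcal C$ a narrow cone around $(1,0)$. Lemma~\ref{lem:tube} applies to a path with its pre-edge and post-edge attached. A path may finish with any tiny edge in $\mathcal C$.

Since $\nabla G$ is close to $F^+$ near the hub, a loss $d$ satisfies $G(w+d)\ge G(w)+\kappa|d|$, after decreasing $\kappa$. With Lemma~\ref{lem:guard} this gives the second inequality in (i). It also shows that $w_i+d_i$ is near the origin of the coordinates whenever $w_i$ is.

\subsection{Returning around holes}
Join the end of each branch to the far end of its mirrored stem by a very long, very gently bending curve that makes one full turn. Take these curves nested and far apart, and let them begin and end parallel to the displacement of $W$. Since $W$ is regular, a perturbation of $W$ can have the $k$-jet of any rigid motion near the identity. So we can lay perturbed copies of $W$ along each curve and close it up exactly, with the identity as total $k$-jet. Let the second corrector also cancel the jet of the mirrored stem.

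Let $\Psi_j$ be the map of the $j$th loop. The implicit function theorem realizes all nearby jets at all nearby points, with tips in a compact set. Lemmas~\ref{lem:tube}--\ref{lem:guard} give (i) and (ii). This proves Proposition~\ref{prop:hub} except for its last sentence.

\subsection{The bulb}
Now let $\theta$ be slightly larger than $\pi/3$, and put $\varphi=(3\theta-\pi)/2$. Draw the path $pv_1v_2v_3v_4$ from $p=(0,0)$ with directions
\[
\varphi,\quad\varphi+\theta,\quad\varphi,\quad\varphi-\theta .
\]
Its edges have unit length, except that $|v_1v_2|=(\sin(\theta-\varphi)-2\sin\varphi)/\sin(\theta+\varphi)<1$. This puts $v_4$ on the $x$-axis. Reflect in that axis to get $v_5,v_6,v_7$. The closed path $pv_1\cdots v_7p$ is a link with jogs $v_1v_2$ and $v_6v_7$; the turn at $v_4$ is $\pi+2\varphi-2\theta=\theta$. The polygon $\Delta$ that it bounds is the \emph{bulb}. As $\theta\to\pi/3$ it tends to a regular hexagon with a unit segment attached at a vertex.

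Put a spike above $pv_1$, its mirror image below $v_7p$, and a vertical wall at $v_4$. Take $\gamma=2\varphi$. Place the first tip as in a Z-link with $\alpha=\varphi$, so that the entry force is $F^+$ and $L_1$ crosses the jog near $v_1$. The force $f_1$ has direction close to $-\pi/6$. It is positive on $pv_1$, $v_2v_3$, $v_3v_4$ and the downward direction, and $v_2,v_3,v_4$ lie to the left of $L_1$. Reflecting $L_0$ and $L_1$ in the axis completes a thrust, with $f_2=\sigma f_1$ and $f_3=\sigma f_0=-F^-$.

The same construction carries every force $f$ near $F^+$ to $\sigma f$. By Lemma~\ref{lem:loss}, the map $\Theta$ of this clockwise tour therefore satisfies
\[
D\Theta(0)=\sigma .
\]
The counterclockwise tour is the reversed link, with entry force $F^-$. Give it a guard on $v_1v_2$, with function $G^*$, so that $\nabla G^*(0)=F^-$. This guard lies on the side of $-f_1$. Thus all four obstacles are outside $\Delta$, and the inside of the bulb can be left free. The next lemma, proved in Appendix~\ref{app:bulb}, shows that a path cannot use this free space.

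\begin{lemma}\label{lem:bulb}
Let $\theta-\pi/3>0$ be small. A non-constant feasible path in $\Delta$ that starts at $p$, and either ends at $p$ or has length at least $20$, is one of the two tours of the boundary.
\end{lemma}

\subsection{Returning without holes}
Choose $W$, the stems and the guard block for $\theta=\pi/3$. Since $W$ is regular and the other requirements are open, they persist for nearby $\theta$, with a common $\gamma_0$. Choose $\theta_0$ so that for $\pi/3<\theta<\theta_0$ Lemma~\ref{lem:bulb} holds and $\gamma=2\varphi$ is small enough.

Let $E$ be a corrector with $k$-jet $w\mapsto w/2$. Extend each branch by $N$ copies of $E$ and then a bulb, where $N$ is chosen last. As $\varphi$ is small, $p$ is a hinge for both tours. Add the image of the whole figure under $\sigma$. The result is a tree with a disk at each leaf. A thin neighborhood of it, with the obstacles cut out, is a simple polygon $\Omega$.

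By Lemma~\ref{lem:bulb} and compactness, if the neighborhood is thin enough, a path that enters a bulb and returns stays close to one of the two tours. So Lemma~\ref{lem:tube} still applies. The required width does not depend on $N$, since the copies of $E$ are congruent. A path thus makes excursions from the hub, alternately to the right and to the left. Applying $\sigma$ after each excursion lets us treat them all as going to the right. This is why $n$ is even in (ii).

\paragraph{Taut excursions}
Let $\Phi_E$ be the map of $E$. The Koenigs limit $H=\lim2^i\Phi_E^i$ exists on a complex neighborhood of $0$: there $|\Phi_E^i(w)|\le0.6^i|w|$, so consecutive terms differ by $O(0.72^i)$. It has the $k$-jet of the identity, and $H\Phi_E=H/2$. Put $\Pi=H\Phi$. A taut excursion with a clockwise tour, followed by $\sigma$, has the map
\[
\Psi=\sigma\,\Pi^{-1}\Theta_N\Pi,\qquad \Theta_N(w)=2^N(H\Theta H^{-1})(2^{-N}w).
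\]
As $N\to\infty$, the map $\Theta_N$ tends to $\sigma$ with all its derivatives.

\paragraph{Losses}
Use the coordinates $H$ at the ends of all copies of $E$. Going in, each copy halves the offset and adds a loss in a fixed convex cone on which $a$ and $b$ are both positive, since both forces are carried. So a path with offset $w$ at the hub reaches the bulb with offset
\begin{equation}\label{eq:door}
2^{-N}\Pi(w)+d,\qquad a(d),\,b(d)\ge\kappa|d| .
\end{equation}
The derivative of $H\Theta H^{-1}$ is close to $\sigma$ throughout the thin tube. So a clockwise tour turns $d$ into a loss in a fixed convex cone on which $-b$ is positive. The losses of the tour itself and of the way back lie in such a cone too, and doubling preserves it. After $\Pi^{-1}$ and $\sigma$, the offset is $\Psi(w)+d'$ with $a(d')\ge\kappa|d'|$. Here $\kappa$ may have decreased, but it does not depend on $N$.

\paragraph{The direction of the tour}
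We work near $o=(\varepsilon,0)$, where $\varepsilon>0$ is much smaller than the width of the tube, and we will have $\Pi(o)$ close to $o$. Both $a(o)$ and $b(o)$ are positive. For $w$ near $o$, the offset~\eqref{eq:door} is thus small, non-zero, and in a fixed cone on which $b$ is positive. There $G^*>0$, so the counterclockwise tour is impossible. A taut clockwise tour is the reverse of a taut counterclockwise tour starting near $-2^{-N}o$, where $G^*<0$. So it misses that guard.

\paragraph{Jets}
A taut path that leaves near $o$ returns near $-o$, so we need to control $\Pi$ at two points. Given an analytic function $f$, list the Hermite interpolants in $x$ of $\partial_y^jf(x,0)$, $0\le j\le K$, with nodes $\pm\varepsilon$ of multiplicity $K+1$. For $\varepsilon>0$, these lists map linearly onto the pairs of $K$-jets at $\pm o$. As $\varepsilon\to0$, the list tends to a part of the $k$-jet of $f$ at $0$, and so do its derivatives with respect to parameters.

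Hence, for small $\varepsilon$, the lists of $G$ and $\Pi$ are a submersive function of the tips of the two correctors. A small move of the tips makes them equal to the lists of $a-a(o)$ and of the identity. Then $G<0$ near $-o$, so a returning taut path misses the guard of the branch.

Fix this $\varepsilon$. The map $\sigma\Pi^{-1}\sigma\Pi$ has the $K$-jet of the identity at $o$. Varying the jet of $\Pi$ at $o$, with its jet at $-o$ fixed, varies this $K$-jet freely. Submersions are stable. So for large $N$ there are nearby tips at which the $K$-jets of $G$ and $\Psi$ at $o$ are those of $a-a(o)$ and of the identity, and depend submersively on the tips. Fix $N$, move the origin of $(a,b)$ to $o$, and apply the implicit function theorem. This completes the proof of Proposition~\ref{prop:hub}.\qed

\section{Computing with losses}\label{sec:machine}
Encode counter values $i,i'$ by $n=2^i3^{i'}5^j$, with $j\ge1$ arbitrary. For the counter with prime $P$, an increment is $n\mapsto Pn$ and a decrement is $n\mapsto25n/P$. A zero test chooses $0<r<P$, and applies $n\mapsto25(n-r)/P$ and then $n\mapsto Pn+25r$. An operation is legitimate exactly when all values are integers. All slopes are at least $2$, and the values increase.

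Reversing these maps gives a finite directed graph with nodes \emph{top} and \emph{bottom}. Its arcs are labeled $n\mapsto\rho n+c$, with $\rho,c$ rational and $0<\rho\le\frac12$. For $N=2^i5^j$, we have $i\in\mathcal H$ if and only if some integer-valued walk from top to bottom ends with the value $N$. All values on such a walk are at least $N$.

Let $A$ be a common denominator of all $\rho$ and $c$. Choose integers
\[
A\ll T\ll R\ll L\ll Q\ll K,\qquad 4A\mid Q,
\]
each large in terms of the previous ones. They, and the number $m$ of instructions below, depend only on the counter machine. Apply Proposition~\ref{prop:hub}. Next choose a small rational $\beta>0$, and put $B=1+\beta$ and $\beta'=\beta/\ln B$. We may assume $1<\beta'<2$ and $3B^R<4$. Finally choose a small rational $\xi_0>0$. The symbols $O$ and $o$ refer to $\xi_0\to0$ with everything else fixed.

\subsection{Instructions}
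Number the control states of the program $s=1,2,\dots$. State $s$ has the coordinates
\[
\xi=b-10s\xi_0,\qquad D=a+\beta\xi^2 .
\]
A point \emph{is in state $s$} if $0<\xi<2\xi_0$ and $0\le D\le\xi^3$. We call $D$ its \emph{debt} and $z=-\log_B\xi$ its \emph{level}. An \emph{instruction} from $s$ to $s'$ is a map
\[
(\xi,D)\longmapsto\Bigl(f(\xi),\ \bigl(f(\xi)/\xi\bigr)^M\bigl(D+g(\xi)\bigr)+\beta\xi^K\Bigr)
\]
from the coordinates of $s$ to those of $s'$, with a guard function $D-g^*(\xi)$. The defaults are
\[
f(\xi)=\xi,\qquad M=0,\qquad g=0,\qquad g^*(\xi)=\beta\xi^L(\xi_0-\xi),
\]
and an instruction that uses only defaults is \emph{idle}. We will always have $g,g^*=O(\xi^L)$, $g\ge0$ and $B^{-1}\le f(\xi)/\xi\le B$ for $0<\xi<2\xi_0$. Two non-default guards will never be consecutive.

At $\xi=D=0$, the $K$-jets of our instructions and guards are within $O(\beta+\xi_0)$ of those of the identity and of $a$. So Proposition~\ref{prop:hub} realizes each instruction by a branch, with errors $O((|\xi|+|D|)^{K+1})$.

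\begin{lemma}\label{lem:step}
If $w_i$ is in state $s$, the next instruction of a run goes from $s$ to some $s'$, and $w_{i+1}$ is in state $s'$. The new coordinates satisfy
\[
\xi'=\bigl(1+O(\xi^{L-1})\bigr)f(\xi),\qquad
D'/\xi'^M\ge\bigl(1+O(\xi^{L-1})\bigr)\bigl(D+g(\xi)\bigr)/\xi^M .
\]
If $d_i=0$, the second relation is an equality up to $O(\xi^{K-M})$.
\end{lemma}
\begin{proof}
In the coordinates of any other state, $w_i$ has $|\xi|\ge8\xi_0$ and $D\ge60\beta\xi_0^2$, so it fails the guards of that state. A guard of $s$ gives $D,|d_i|=O(\xi^L)$, and a default guard gives $\xi\le(1+o(1))\xi_0$. The loss does not decrease $D$, and the term $\beta\xi^K$ dominates the error of realization. The claims follow.
\end{proof}
In particular, a run that starts in a state never leaves $\mathcal O$.

\subsection{Moves}
A \emph{move} with parameters $(\rho,c)$ tries to replace the level $z$ by $\rho z+c$. It may be \emph{marked} or unmarked. If $\rho\le\frac12$, put $(M,p,q)=(2L,\rho Q,Q)$. We also use $\rho=2$, with $(M,p,q)=(2L+3Q/4,2,1)$. The move has four instructions, all with this $M$:
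\begin{enumerate}
\item \emph{Load.} Use $g(\xi)=\beta\xi^{M+p}(1-\xi^{2T})$. If the move is marked, use $f(\xi)=\xi\exp(\beta B^{-Ac}\xi^{A\rho})$.
\item \emph{Loop,} any number of times. Use $f(\xi)=B\xi$ if $\rho\le\frac12$, and $f(\xi)=\xi/B$ if $\rho=2$.
\item \emph{Leave the loop.} If the move is marked, let $f$ be the inverse of $\xi\mapsto\xi\exp(\beta\xi^A)$.
\item \emph{Test.} Use $g^*(\xi)=\beta B^{qc}\xi^{M+q}$.
\end{enumerate}
Below, unprimed and primed letters refer to the start and the end of a move, and $X=\max(\xi,\xi')$.

\begin{lemma}\label{lem:move}
Every execution of a move satisfies
\begin{align}
z'&\le\rho z+c+O(X^{2T}),\label{eq:weak}\\
z'&=z+l+\mu+O(X^{L-1})\quad\text{for some }l\in\Z.\label{eq:phase}
\end{align}
Here $\mu=\beta'\bigl(B^{-Az'}-B^{-A(\rho z+c)}\bigr)$ if the move is marked, and $\mu=0$ otherwise.

Conversely, let $z=n+h$ with $n\in\Z$ and $h=O(\xi^{3T})$, and let $D=O(\xi^{M+p+3T})$. Put $n'=\lfloor\rho n+c\rfloor$. Assume that $B^{-n},B^{-n'}\le\xi_0/4$, and that $\rho n+c\in\Z$ if the move is marked. Then the lossless execution with $l=n'-n$ passes all guards strictly. It ends with $z'=n'+(1+o(1))h+O(X^{L-1})$ and $D'=O(\xi'^{M+q})$.
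\end{lemma}
\begin{proof}
During the loop $\xi$ changes geometrically, so the relative errors in Lemma~\ref{lem:step} sum to $O(X^{L-1})$. This gives~\eqref{eq:phase}. Let $Y$ be the current value of $D/(\beta\xi^M)$. At the test, $Y\ge\xi^p(1-O(X^{2T}))$. The guard demands $Y\le B^{qc}\xi'^q(1+O(X^{L-1}))$. Taking logarithms gives~\eqref{eq:weak}.

For the converse, write $z'=n'+h'$. Then $\mu=o(|h|+|h'|)$, which gives the formula for $z'$. Since $X=O(\xi^{1/A})$, or $X=O(\xi^{1/2})$ for the halving moves below, all errors are negligible by the choice of exponents. So at the test
\[
Y=\xi^p\bigl(1-\xi^{2T}+O(\xi^{3T})\bigr),\qquad B^{qc}\xi'^q\ge\xi^p\bigl(1-O(\xi^{3T})\bigr),
\]
and the test is passed strictly. Also $Y=O(\xi'^q)$. The default guards hold strictly because $M\ge2L$ and $Y=o(1)$ throughout.
\end{proof}

The program starts with a choice of one or two idle instructions. It then \emph{climbs} by performing any number of \emph{rounds}. A round consists of the four unmarked moves
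\[
(2,0),\quad(\tfrac12,\tfrac14),\quad(2,0),\quad(\tfrac12,\tfrac54),
\]
followed by a choice of two \emph{nudges}, the instructions with $f(\xi)=\xi(1\pm\beta\xi^R)$. An idle instruction leads from the climb to the state top. From there the program \emph{descends} through the graph of the counter machine, with a marked move for each arc.

Fix a power $N_0$ of $5$ with $B^{-N_0}\le\xi_0/4$. The start point $u$ is $(\xi,D)=(B^{-N_0},0)$ in the initial state.

\subsection{Losses cannot be hidden}
By~\eqref{eq:weak}, a move can only fall short of its intended level. A marked move that falls short increases the fractional part of the level. We first show that a run cannot prepare for this by making the fractional part slightly negative during the climb.

\begin{lemma}\label{lem:climb}
Every descent begins at a level $z=n+h$ with $n\in\Z$ and $-2\xi^T\le h\le\frac9{10}+o(1)$.
\end{lemma}
\begin{proof}
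Let $\psi(z)$ be the distance from $z$ to the complement of $\Z+(-\frac1{10},0)$. It suffices to show that $\psi(z)\le\xi^T$ between rounds. This holds initially. Suppose that it first fails at the end of some round, where $\xi=\xi_1$.

By~\eqref{eq:weak}, and since doubling loops only raise the level, the final level of the round exceeds its lowest level by $O(1)$. So $\xi=O(\xi_1)$ throughout the round. By~\eqref{eq:phase}, the levels between moves agree modulo $1$ up to $O(\xi_1^R)$. Each of them is therefore $n+h$ with $-\frac1{10}<h<-\xi_1^T/2$.

By~\eqref{eq:weak}, a doubling move now takes $n$ to at most $2n-1$. The next move takes this to at most $n-1$ if $c=\frac14$, and to at most $n$ if $c=\frac54$. So the round lowers $n$. It thus began with $\xi\le(1+o(1))\xi_1/B$ and with $\psi\ge\xi_1^T-O(\xi_1^R)>\xi^T$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:descent}
If a descent reaches bottom at a level $N+O(\xi^{T-1})$ with $N\in\Z$, then some integer-valued walk from top to bottom ends with the value $N$.
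\end{lemma}
\begin{proof}
Start from $z=n+h$ as in Lemma~\ref{lem:climb}. At each move put $n'=n+l$ and $h'=z'-n'$. By~\eqref{eq:weak}, each move at least doubles $\xi$, and $-O(\xi'^{2T})\le\mu\le\beta'\xi'^A$. Summing geometric series gives $-O(\xi^T)\le h\le\frac9{10}+o(1)$ between all moves.

Call the run \emph{spoiled} when $h\ge\xi^{A+1}$. At the end $n=N$, and the run is not spoiled. We show that if it is not spoiled after a move, then $n'=\rho n+c$ and it was not spoiled before. The lemma then follows by backward induction.

For such a move, $h'$ and $h$ are $o(1)$. So $\rho z+c-z'$ is within $o(1)$ of $\rho n+c-n'$, which is a multiple of $1/A$. This multiple is not negative, by~\eqref{eq:weak}. If it were positive, we would have $\mu\ge\beta'(1-B^{-1/2})\xi'^A$, and the move would spoil the run. Hence $n'=\rho n+c$. Now~\eqref{eq:weak} and~\eqref{eq:phase} give
\[
h-O(\xi'^{2T})\le h'\le\rho h+O(\xi'^{2T}).
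\]
Therefore $h\le O(\xi'^{2T})=O(\xi^{2\rho T})<\xi^{A+1}$.
\end{proof}

\subsection{Universal domains}
\begin{theorem}\label{thm:main}
Let $\cos\theta$ be algebraic.
\begin{enumerate}
\item[(a)] There is an absolute constant $\theta_0>\pi/3$ such that a universal simple polygon exists whenever $\pi/3<\theta<\theta_0$.
\item[(b)] A universal domain, with holes, exists whenever $0<\theta<\pi/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the domain that Proposition~\ref{prop:hub} gives for the program, with the start configuration $(u,U)$. Fix a rational vector $e\in\mathcal C$. Given $i$, let $N=2^iN_0$. Take the point $(\xi,D)=(B^{-N},0)$ of the state bottom, and translate it by $B^{-NT}e$. Let $\mathcal V_i$ be a rational box with positions within $B^{-NR}$ of the result and directions in $I$.

Suppose that a path leads to $(v,V)\in\mathcal V_i$. Its run ends with $w+d=v$. In the coordinates of bottom,
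\[
D(w)+\tfrac\kappa2|d|\le D(v)=O(B^{-NT}).
\]
As in Lemma~\ref{lem:step}, this forces $w$ to be in the state bottom and $|d|=O(B^{-NT})$. So $w$ has level $N+O(\xi^{T-1})$, and $i\in\mathcal H$ by Lemma~\ref{lem:descent}.

Conversely, let $i\in\mathcal H$. We build a lossless run with Lemma~\ref{lem:move}. Its hypothesis on the debt always holds. Indeed, every move ends with $D=O(\xi^{2L+3Q/4})$, and a doubling move begins with $D=O(\xi^{2L+Q})$.

Each round raises $n$ by $1$. Choose the nudge that pushes $h$ towards $0$. If $|h|\le3\xi^R$ before the round, then after it
\[
|h|\le\bigl(\max(3B^R-\beta',\beta')+o(1)\bigr)\xi^R\le3\xi^R .
\]
Climb to the first value of an integer-valued walk that ends with $N$, and follow that walk. The bound $|h|=O(\xi^R)$ persists, since each move at least doubles $\xi$. Use the choice at the start to make the number of steps even. The final point $w$ satisfies $v-w=B^{-NT}(e+o(1))\in\mathcal C$ for every position $v$ in the box. Proposition~\ref{prop:hub}(ii) gives the robust paths.
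\end{proof}

\begin{corollary}
In each domain of Theorem~\ref{thm:main}, with its fixed start configuration:
\begin{enumerate}
\item reachability of a rational target configuration is undecidable, even under the promise that the target is unreachable or robustly reachable;
\item no computable function of a reachable target bounds the length of a shortest path to it;
\item the volume of the set of reachable configurations is not a computable real number.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim is immediate. The set $\mathcal R_n$ of configurations reachable with at most $n$ edges is semialgebraic and can be computed~\cite{bpr}. A bound on the length bounds the number of edges, which gives the second claim. If the volume of $\bigcup_n\mathcal R_n$ were computable, we could find $n$ for which $\mathcal R_n$ misses less of it than the volume of $\mathcal V_i$. Then $i\in\mathcal H$ exactly when $\mathcal R_n$ meets $\mathcal V_i$.
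\end{proof}

\section{Conclusion}
For acute turn bounds, no planner for discrete curvature-constrained paths is complete on all domains with algebraic vertices. For turn bounds just above $\pi/3$, none is complete even on simple polygons.

We have not estimated $\theta_0$ or the number of vertices, and we have not shown that the vertices can be made rational. The case $\theta=\pi/2$ is not covered. The main remaining question concerns simple polygons when $\theta$ divides $2\pi$. At $\theta=\pi/3$ a path can circle our bulb repeatedly, so Lemma~\ref{lem:bulb} fails, and reachability may well be decidable.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:identity}}\label{app:identity}
\paragraph{Regular blocks exist}
For a block ending at $p$, consider the vector fields $(\partial\Phi)\circ\Phi^{-1}$, where $\partial$ is a derivative with respect to the tips. Let $\mathcal L$ be the span of their $k$-jets at $p$. The block is regular when $\mathcal L$ contains all $k$-jets.

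Append a Z-link with tips $c,c'$ and map $\Phi_{c,c'}$. Pulled back to $p$, the new span is generated by $\mathcal L$ and the fields $(D\Phi_{c,c'})^{-1}\partial\Phi_{c,c'}$. We claim that if $\mathcal L$ is proper, then arbitrarily small moves of $c,c'$ make the new span larger. An S-link can then restore the horizontal force, and repetition yields a regular block.

If the claim fails, a non-zero linear functional kills the jets of these fields for all $(c,c')$ in an open set. By~\eqref{eq:straight}, the jets are rational in $c$, $c'$ and $\varrho=|p-c|$. So the relation extends to $c'=c$. There, moving both tips by a vector $v$ gives the field $2nn^\top v/(\varrho-2)$, where $n$ is a unit normal of $z=p-c$. This depends only on $z$. Hence there is a non-zero row $P$ of two polynomials with
\[
P(\partial_z)\,\frac{(\varrho+2)\,nn^\top}{\varrho^2-4}=0 .
\]
Both $nn^\top$ and $\varrho^2$ are rational in $z$, but $\varrho$ is not. So $P(\partial_z)$ kills $\varrho\,nn^\top/(\varrho^2-4)$ separately. Taking the lowest homogeneous term at $z=0$, the top-degree part $P_0$ of $P$ kills
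\[
9\varrho\,nn^\top=\bigl(2|\nabla|^2I-3\nabla\nabla^\top\bigr)\varrho^3 .
\]
In complex notation $\varrho^3=z^{3/2}\bar z^{3/2}$. Its derivatives are non-zero multiples of distinct monomials, so no non-zero operator with constant coefficients kills it. Thus $P_0(\zeta)(2|\zeta|^2I-3\zeta\zeta^\top)=0$. The matrix has determinant $-2|\zeta|^4$, so $P_0=0$, a contradiction.

\paragraph{The semigroup of blocks}
The jets of blocks form a semigroup $\mathcal S$ in the group $J$ of $k$-jets
\[
(x,y)\mapsto(\lambda x+\cdots,\ \nu x+\mu y+\cdots),\qquad\lambda>0,\quad\mu\ne0 .
\]
The jets of regular blocks form a non-empty ideal $\mathcal S^\circ$ of $\mathcal S$, which is open in $J$. We show that $\mathcal S^\circ=J$.

Reflecting a block in a vertical line and reversing it inverts $(\lambda,\mu)$. So the pairs $(\lambda,\mu)$ of blocks form a group with non-empty interior. There is a block ZZS, whose Z-links descend at distinct angles less than $\min(\theta/2,\pi/2-\theta)$, and it has $\mu<0$. Hence all pairs occur in $\mathcal S$, and so in its ideal $\mathcal S^\circ$.

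\paragraph{One quadratic coefficient}
Let $\chi$ be the coefficient of $y^2$ in the first component. We need blocks with $\lambda=\mu=1$ and either sign of $\chi$. Take a straight link with $m$ unit edges, $t=t'$ and $\alpha=\alpha'<\min(\theta/2,\pi/2-\theta)$. Then $t>\frac12$. The link preserves the force, and its Jacobian is $-1$.

In~\eqref{eq:straight}, use axes for which $e=(\cos\omega,\sin\omega)$ and the force is $f=(1,\tan\alpha)$. Move the entry point perpendicular to $f$. Then $\varrho\,f\cdot e$ is constant, so the exit point $p'$ satisfies
\[
f\cdot p'=\text{const}+(m-g\cdot e)(f\cdot e).
\]
At $\omega=0$ we have $m-g\cdot e=2t$, and the first derivative of $f\cdot p'$ vanishes. Hence $g=(m-2t,\,2t\tan\alpha)$, and the coefficient of $\omega^2$ is
\[
m/2-2t/\cos^2\alpha .
\]
It is negative for $m=2$ and positive for $m=8$. Turn the link so that $f$ is horizontal, and follow it by its mirror image in a horizontal line. This gives the two blocks.

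\paragraph{The other coefficients}
The subgroup $\lambda=\mu=1$ is nilpotent. Its Lie algebra is spanned by $x\partial_y$ and the monomial fields of degrees $2$ to $k$. We have
\begin{align*}
[x\partial_y,\,x^{i-1}y^{j+1}\partial_y]&=(j+1)x^iy^j\partial_y,\\
[x\partial_y,\,x^{i-1}y^{j+1}\partial_x]&=(j+1)x^iy^j\partial_x-x^{i-1}y^{j+1}\partial_y,\\
[y^2\partial_x,\,xy^{j-1}\partial_y]&=y^{j+1}\partial_y-2xy^j\partial_x,\\
[y^2\partial_x,\,xy^j\partial_x]&=y^{j+2}\partial_x .
\end{align*}
So the span of the brackets contains every monomial field except possibly $y^2\partial_x$, $x\partial_y$, $y^2\partial_y$ and $xy\partial_x$. The last three are \emph{odd}: the reflection $y\mapsto-y$ negates them. We can therefore choose a basis consisting of $y^2\partial_x$, odd monomials, and brackets of two monomials. All are eigenvectors of the diagonal maps.

Give $x$ and $y$ the weights $3$ and $2$. Every basis field then has positive weight. Order the basis by weight, starting with $y^2\partial_x$. Its tails generate a chain of closed normal subgroups of $J$, with successive quotients $\R$.

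We show by induction that $\mathcal S^\circ$ maps onto the quotient of $J$ by each subgroup in the chain. Let $\Gamma$ be such a quotient and let $Y\cong\R$ be its last factor. Write $\Sigma$ for the image of $\mathcal S^\circ$ in $\Gamma$, and suppose that it maps onto $\Gamma/Y$. Then $\Sigma\cap Y$ is a non-empty open subsemigroup of $\R$. If it has elements of both signs, it is all of $\R$, and $\Sigma=\Gamma$. There are three cases.
\begin{itemize}
\item \emph{$Y$ is generated by $y^2\partial_x$.} Its coordinate is $\chi$. Multiply an element of $\Sigma\cap Y$ by high powers of the two blocks above.
\item \emph{$Y$ is generated by an odd monomial.} Some $s\in\Sigma$ acts on $Y$ by a negative factor. Choose $s'\in\Sigma$ with $ss'\in Y$, and a non-trivial $r\in\Sigma\cap Y$. For large $n$, the element $sr^ns'$ has the sign opposite to that of $r$.
\item \emph{$Y$ is generated by a bracket $[V_1,V_2]$.} By weight, $Y$ commutes with $\exp V_1$ and $\exp V_2$. Choose $s_1^\pm,s_2^\pm\in\Sigma$ equal to $\exp(\pm V_1),\exp(\pm V_2)$ modulo $Y$. Then $(s_1^+)^n(s_2^+)^n(s_1^-)^n(s_2^-)^n$ lies in $Y$ and has coordinate $\pm n^2+O(n)$. Exchanging the two indices reverses the sign.
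\end{itemize}
Hence $\mathcal S^\circ=J$, and in particular it contains the identity.\qed

\section{Proof of Lemma~\ref{lem:bulb}}\label{app:bulb}
Consider three successive non-short edges of a feasible path, and project onto the middle one. Any short edges between them project positively. So the start of the first and the end of the third are at distance at least
\begin{equation}\label{eq:chord}
1+2\cos\theta .
\end{equation}
Equality requires three adjacent unit edges with two turns of $\theta$ in the same direction.

We may cut the path at its first vertex beyond length $20$, so that it has a bounded number of edges. A limit of such paths is feasible, after edges of length zero are deleted and collinear edges are merged.

\paragraph{The limit $\theta=\pi/3$}
Here $\Delta$ is a regular hexagon $h_0\cdots h_5$ with the horizontal unit segment $ph_0$ attached. A path cannot turn inside the segment. So its first edge is horizontal and non-short, and the others lie in the hexagon, except possibly for a horizontal last edge heading towards $p$.

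At least three of the edges in the hexagon are non-short. For a path of length at least $20$ this is clear. A path that returns to $p$ needs at least two in order to reverse. With exactly two, their directions would be $\pi/3$ and $2\pi/3$, up to reflection. The height would then increase and never decrease, so the path could not return.

The hexagon has diameter $2$. By the equality case of~\eqref{eq:chord}, these non-short edges are consecutive sides. The first has direction within $\pi/3$ of the horizontal, so it starts at $h_0$ or at height $\pm\sqrt3/2$. A short edge leaving the axis at an angle of at most $\pi/3$ cannot reach that height. The same argument applies to the last side of a returning path. Up to reflection, the path thus begins with $ph_0h_1\cdots h_5h_0$, and then either ends at $p$ or continues to $h_1$.

\paragraph{Slightly larger $\theta$}
By compactness, the path has one edge near each of these segments, with possibly some tiny edges between them. Here $v_2,\dots,v_6$ are near $h_1,\dots,h_5$. The four edges near $h_1h_2,\dots,h_4h_5$ are non-short, because the directions of the adjacent sides differ by about $2\pi/3$.

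We have $|v_2v_5|=1+2\cos\theta$. The sides of $\Delta$ at $v_2$ and $v_5$ make angles close to $\pi/3$ with this chord. So any other pair of points of $\Delta$ near $v_2$ and $v_5$ is closer together. The same holds for $v_3v_6$. By~\eqref{eq:chord}, the four edges are exactly $v_2v_3,\dots,v_5v_6$.

The edge near $h_0h_1$, and any tiny edge after it, make an angle of at most $\theta$ with $v_2v_3$. As they lie in $\Delta$, they run along the line $v_1v_2$. Inside $\Delta$, this line descends from the height $\sin(\theta-\varphi)-\sin\varphi$ of $v_2$ to a height of at least $-\sin\varphi$. So the edge has length at most
\[
\frac{\sin(\theta-\varphi)}{\sin(\theta+\varphi)}<1 .
\]
It is therefore short, and has no tiny neighbor. By symmetry, the same holds for the edge near $h_5h_0$. This rules out continuing to $h_1$, since the neighbors of that short edge would differ in direction by about $2\pi/3$.

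The edge near $ph_0$ is now non-short and nearly horizontal, and it ends on the line $v_1v_2$. If it ended beyond $v_1$, it would arrive from outside $\Delta$. So it lies in the triangle $pv_1v_7$, whose only segments of length at least $1$ are $pv_1$ and $pv_7$. Hence it is $pv_1$. In the same way the last edge is $v_7p$, and the path is the tour of the boundary.\qed

\end{document}
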